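# Exact Utility-Privacy Tradeoff in Large Gaussian Multi-Agent Systems with Generic Low-Dimensional Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fusion center collects one message from each of $S$ agents. It should learn a public linear function of a random parameter in $\mathbb R^L$, but not certain private ones. Every agent holds $k$ linear measurements in independent Gaussian noise and sanitizes them on its own. We determine the limit, as $S\to\infty$, of the optimal mean-square utility-privacy tradeoff over all local mechanisms, including nonlinear and randomized ones. We assume a regular prior, observation matrices drawn independently from a density with finite second moment, and that $k$ is at most $L/2$ or at most the dimension of the public parameter. Under these assumptions, every point of the tradeoff with finite utility loss is attained by *folding*: each agent reduces its observation modulo the image of one closed subgroup of $\mathbb R^L$. The converse rests on a rigidity theorem, which shows that the parameter values confused by the fusion center differ by a global translation symmetry. Consequently, at most $k$ dimensions can be hidden at bounded utility loss, and this is attained. Linear compression and Gaussian noise hide at most $k-1$.

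## I. Introduction

Networks of sensors, phones and clinics pool their measurements because no member can estimate the quantity of interest alone. Pooling works equally well for quantities that the members would like to keep secret, since small leaks from many agents add up to an accurate estimate. It is therefore unclear whether a large network can have inference privacy without losing the statistical benefit of its size.

Wang, Song and Tay [1] posed the utility-privacy tradeoff for a linear Gaussian network whose agents do not communicate. They treated linear compression and Gaussian noise, and left nonlinear mechanisms open. This paper solves the unrestricted problem for large networks of generic agents with independent noise and few measurements each.

A small example shows what nonlinearity offers. Let agent $i$ observe $y_i=a_ix_1+b_ix_2+n_i$, where $x_1$ is public and $x_2$ is private. Added noise degrades the information about both. If the agent instead sends $y_i$ modulo $\beta b_i$, the law of all the messages is unchanged when $x_2$ is shifted by $\beta$. No number of agents can resolve this ambiguity, yet $x_1$ is still estimated with mean-square error of order $1/S$. Our main result is that, in the stated regime, nothing improves on mechanisms of this kind.

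### A. Related Work

The closest work is [1], which measures utility and privacy by Cramér-Rao lower bounds (CRLBs). It gives conditions for an arbitrarily strong utility-privacy tradeoff (ASUP), meaning nearly maximal privacy with perfect utility. For the rest of the tradeoff it proposes an alternating algorithm. Privacy under perfect utility is also studied in [2], and linear compression for dynamical systems in [3]. Nonlinear local mappings are designed by numerical optimization for hypothesis testing in [4]. Estimation privacy for a single data holder is treated in [5], [6]. We know of no earlier determination of the tradeoff over all decentralized mechanisms in the model of [1].

Structure theorems for optimal mechanisms are known in local differential privacy [7], [8], where each channel is constrained separately. Here the constraint concerns the posterior given all the messages. Our limit of many agents is in the spirit of Tsitsiklis's work on decentralized detection [9].

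Several of our tools have earlier sources. Modulo reduction is used in analog-to-digital conversion [10] and in privacy-preserving embeddings [11]. Representing an experiment by its posteriors, and taking weak limits of experiments, goes back to Blackwell and Le Cam [12]. Lemma 3 is a version of a uniqueness statement from unlabeled and homomorphic sensing [13], [14], and we prove it by a rank perturbation argument in the style of Flanders [15].

### B. Our Contributions

The following results hold for the model of Section II under Assumptions (A1)–(A3), which are summarized in the abstract.

1. We prove that any sequence of mechanisms with bounded utility loss is dominated, along a subsequence, by a single folding mechanism (Theorem 1). Its utility is no better, and it reveals everything that folding could reveal.
2. We obtain the exact limiting tradeoff for all privacy thresholds, both over all mechanisms and over the linear mechanisms of [1] (Theorem 2).
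3. For Gaussian priors, we characterize when nearly maximal privacy has bounded utility loss. In that case the loss vanishes as the prior becomes diffuse, which linear mechanisms cannot achieve (Theorem 3).

Section II formulates the problem, Section III introduces folding, and Section IV proves its optimality. Section V gives the consequences for ASUP, Section VI works out an explicit tradeoff, and Section VII concludes.

*Notations:* We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $A^+$ for the pseudo-inverse, $\preceq$ for the semidefinite order, and $\mathrm{TV}$ for total variation distance. The standard Gaussian density on $\mathbb R^k$ is $\varphi$, and $n$ is a random vector with this density. "Almost every $H$" refers to Lebesgue measure on $\mathbb R^{k\times L}$.

## II. Problem Formulation

Agent $i=1,\dots,S$ observes
$$y_i=H_ix+n_i\in\mathbb R^k,$$
where $x\in\mathbb R^L$ is random and the $n_i\sim\mathcal N(0,I_k)$ are independent of each other and of $x$. The public parameter is $Ux$, where $U\in\mathbb R^{r\times L}$ has rank $r$ and $1\le r<L$. The private parameters are $G_1x,\dots,G_mx$, with each $G_j\neq0$. Only $S$ grows. We use three assumptions.

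- **(A1)** The prior has a positive, continuously differentiable density, a finite fourth moment, and a finite Fisher information matrix $J_0$. Its covariance is $P_0$.
- **(A2)** The $H_i$ are drawn independently, and independently of $x$ and the noise, from a law $\mu$ that has a density and a finite second moment.
- **(A3)** $k\le\max\{L/2,\ r\}$.

The $H_i$ are known to everyone, and all estimation errors are conditional on them. In statements about the network, "almost surely" refers to their draw.

**Example 1.** In a regression study, each participant has known covariates and one confidential response. Some regression coefficients are public and others are private. Here $k=1$, so (A3) always holds.

A *sanitization* $\mathcal T$ consists of one Markov kernel per agent, which maps $y_i$ to a message $z_i$ in a standard Borel space. The kernels are applied independently and are known to the fusion center. They may differ between agents and may depend on $S$ and on all of $H_1,\dots,H_S$. We call $\mathcal T$ *linear* if $z_i=C_iy_i+\xi_i$ with independent, possibly degenerate, Gaussian $\xi_i$. This is the class considered in [1].

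Let $z=(z_1,\dots,z_S)$, and let $\tilde P=\mathbb E\,\mathrm{Cov}(x\mid z)$ be the error covariance of the best estimator. Let $P$ be the same matrix without sanitization. Define utility and privacy by
$$u(\mathcal T)=1-\frac{\mathrm{Tr}(U\tilde PU^\top)}{\mathrm{Tr}(UPU^\top)}\le0,\qquad p_j(\mathcal T)=\frac{\mathrm{Tr}(G_j\tilde PG_j^\top)}{\mathrm{Tr}(G_jP_0G_j^\top)}\in[0,1].$$
We call $-u$ the *utility loss*. For thresholds $\epsilon\in[0,1]^m$, the problem is to find
$$u_S^*(\epsilon)=\sup\{u(\mathcal T):\ p_j(\mathcal T)\ge\epsilon_j,\ j=1,\dots,m\}.\tag{P}$$

For a Gaussian prior and a linear sanitization, $\tilde P$ equals the CRLB. Then (P) is the problem of [1], with privacy rescaled so that its maximum is $1$. In general only an inequality holds. Under (A1), if $z$ has a smooth likelihood with bounded Fisher information $J_z(x)$, the van Trees inequality [16] states that
$$\tilde P\succeq\big(J_0+\mathbb EJ_z(x)\big)^{-1}.\tag{1}$$

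We use the true error because the CRLB cannot distinguish nonlinear mechanisms from linear ones. Indeed, $\mathbb EJ_z(x)=\sum_iH_i^\top W_iH_i$ for some $0\preceq W_i\preceq I$. The linear messages $W_i^{1/2}y_i+\xi_i$ with $\xi_i\sim\mathcal N(0,I-W_i)$ give the same matrix.

## III. Decentralized Folding Transformation

Every closed subgroup of $\mathbb R^L$ has the form $\Gamma=V+\mathbb Zb_1+\dots+\mathbb Zb_d$, where $V$ is a subspace and the $b_l$ are linearly independent modulo $V$. We write $\langle\Gamma\rangle$ for its linear span.

**Definition 1.** A closed subgroup $\Gamma\subseteq\mathrm{Null}(U)$ is *admissible* if $\dim V<k$ and $\dim\langle\Gamma\rangle\le k$. *Folding by $\Gamma$* is the sanitization in which agent $i$ sends the coset
$$z_i=y_i+H_i\Gamma\in\mathbb R^k/H_i\Gamma .$$

Folding is deterministic, and agent $i$ needs only $\Gamma$ and $H_i$. When $\Gamma$ is a subspace, it is a linear compression.

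For admissible $\Gamma$, the set $\mathcal O$ of matrices that are injective on $\langle\Gamma\rangle$ is open and has full measure. For $H\in\mathcal O$, the group $H\Gamma$ is closed. With $d\gamma$ a Haar measure on $\Gamma$, put
$$q_H(w)=\int_\Gamma\varphi(w+H\gamma)\,d\gamma,\qquad s_H=-\nabla\log q_H,\qquad F_H=\mathbb E\,s_H(n)s_H(n)^\top .$$
Thus $q_H$ is the density of the folded noise, and $s_H(n)=\mathbb E[n\mid n+H\Gamma]$. A folded message has Fisher information $H^\top F_HH$ at every $x$. Define
$$J_\Gamma=\int H^\top F_HH\,d\mu,\qquad J_*=\int H^\top H\,d\mu,\qquad C_\Gamma=\mathbb E\,\mathrm{Cov}(x\mid x+\Gamma),$$
$$u(\Gamma)=1-\frac{\mathrm{Tr}(UJ_\Gamma^+U^\top)}{\mathrm{Tr}(UJ_*^{-1}U^\top)},\qquad p_j(\Gamma)=\frac{\mathrm{Tr}(G_jC_\Gamma G_j^\top)}{\mathrm{Tr}(G_jP_0G_j^\top)} .$$

**Lemma 1.** *Assume (A2), and let $\Gamma\subseteq\mathrm{Null}(U)$ be a closed subgroup.*

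*(i) If $\Gamma$ is not admissible, then $H\Gamma$ is dense in $\mathbb R^k$ for almost every $H$.*

*(ii) If $\Gamma$ is admissible and $v\notin\Gamma$, then for almost every $H$ the folded laws of $n$ and $n+Hv$ differ. Moreover, $\int_{\mathcal K}H^\top F_HH\,d\mu$ has null space $V$ whenever $\mu(\mathcal K)>0$.*

*Proof.* (i) If $\dim V\ge k$, then $HV=\mathbb R^k$ for almost every $H$. Otherwise $\Gamma$ contains $k+1$ independent vectors. For almost every $H$, the images of the first $k$ form a basis, and the coordinates of the last image in this basis, together with $1$, are rationally independent. Kronecker's theorem gives density.

(ii) Let $H\in\mathcal O$. The characters $e^{\mathrm i\omega^\top y}$ with $\omega^\top H\Gamma\subseteq2\pi\mathbb Z$ separate the cosets of $H\Gamma$, and
$$\mathbb E\,e^{\mathrm i\omega^\top(n+a)}=e^{-\|\omega\|^2/2}e^{\mathrm i\omega^\top a}.\tag{2}$$
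Hence the periods of $q_H$ are exactly $H\Gamma$. In particular, $F_Ha=0$ if and only if $\mathbb Ra\subseteq H\Gamma$, that is, $a\in HV$.

If $w\notin V$, then $\dim(V+\mathbb Rw)\le k$, so $Hw\notin HV$ for almost every $H$. This identifies the null space. Applying it to $w=v-\gamma$ for the countably many $\gamma\in\sum_l\mathbb Zb_l$ gives $Hv\notin H\Gamma$ for almost every $H$. ∎

**Proposition 1.** *Assume (A1) and (A2), and fix an admissible $\Gamma$. Almost surely, folding by $\Gamma$ satisfies $\tilde P\succeq C_\Gamma$ for every $S$, and*
$$S\,\mathrm{Tr}(U\tilde PU^\top)\to\mathrm{Tr}(UJ_\Gamma^+U^\top).\tag{3}$$
*Hence its privacy is at least $p_j(\Gamma)$, and its utility tends to $u(\Gamma)$.*

*Proof.* The law of $z$ given $x$ depends only on $x+\Gamma$. Therefore $\tilde P\succeq\mathbb E\,\mathrm{Cov}(x\mid z,x+\Gamma)=C_\Gamma$. The lower bound in (3) follows from (1) and the law of large numbers. Appendix A constructs an estimator that attains it. The case $\Gamma=\{0\}$ gives the denominator of the utility. ∎

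## IV. Optimality of Folding

In this section we pass from an arbitrary sequence of sanitizations to one limiting mechanism, and then determine which parameter values that mechanism can confuse. We need two preliminary lemmas.

For a probability measure $\nu$ on $\mathbb R^k$, let
$$\ell_\nu(\theta)=\int e^{\theta^\top y-\|\theta\|^2/2}\,\nu(dy).$$
Suppose a kernel is applied to $y\sim\mathcal N(0,I)$, and $\nu$ is the conditional law of $y$ given the output. Then $\ell_\nu(\theta)$ is the likelihood ratio of that output under $y\sim\mathcal N(\theta,I)$ against $y\sim\mathcal N(0,I)$. This motivates the next definition.

**Definition 2.** A *population mechanism* is a random pair $(H,\nu)$ with $\mathbb E\|H\|^2<\infty$ and $\mathbb E[\nu\mid H]=\mathcal N(0,I_k)$. Its likelihood and information are
$$\psi(x)=\ell_\nu(Hx),\qquad J(x)=\mathbb E\big[\nabla\psi(x)\nabla\psi(x)^\top/\psi(x)\big].$$
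We view $\psi(x)$ as an element of the Hilbert space $\mathfrak h=L^2(e^{-\|H\|^4}d\mathbb P)$. Thus $\psi(x)=\psi(x')$ means equality with probability one.

Let $Q_{i,x}$ be the law of $z_i$ given $x$, and let $\bar J_S(x)=J_z(x)/S$.

**Lemma 2.** *(i) For every population mechanism, $\psi:\mathbb R^L\to\mathfrak h$ is real analytic, and its derivatives are the pathwise derivatives.*

*(ii) Suppose the empirical law of $H_1,\dots,H_S$ converges to $\mu$ weakly, together with its second moment. Every sequence of sanitizations has a subsequence and a population mechanism with $H\sim\mu$ such that, for all $x,x'$,*
$$\bar J_S(x)\to J(x),\qquad \frac1S\sum_{i=1}^S\mathrm{TV}(Q_{i,x},Q_{i,x'})\to\frac12\mathbb E|\psi(x)-\psi(x')|.$$
*The matrices $\bar J_S(x)$ are bounded uniformly in $S$ and $x$. If the sanitizations are linear, then $\nu$ is Gaussian with probability one.*

*Proof.* See Appendix B. ∎

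**Lemma 3.** *Assume (A3), and let $M\in\mathbb R^{L\times L}$ satisfy $MU^\top=U^\top$. There is a real $\lambda$ such that, for almost every $H$, the row space $W$ of $H$ satisfies*
$$w\in W,\ \ Mw\in W\quad\Longrightarrow\quad Mw=\lambda w .$$

*Proof.* See Appendix C. ∎

### A. Rigidity of indistinguishable parameters

A single agent can confuse parameter values in many ways. The next result shows that a generic population can agree on only one kind of confusion if it is to remain informative about $Ux$.

**Proposition 2.** *Assume (A3). Consider a population mechanism for which $H$ has a density and*
$$\mathrm{Range}(U^\top)\subseteq\mathrm{Range}(J(x))\quad\text{for almost every }x.\tag{4}$$
*Define the closed subgroup*
$$\Gamma=\{\gamma\in\mathrm{Null}(U):\ \psi(x+\gamma)=\psi(x)\text{ for all }x\}.\tag{5}$$
*Let $X$ and $X'$ be random vectors, each with a density, such that $(X,X')$ lies in*
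$$\mathcal E=\{(x,x'):\ \psi(x)=\psi(x'),\ Ux=Ux'\}$$
*with probability one. Then $X'-X\in\Gamma$ with probability one.*

*Proof.* By Lemma 2(i), $\mathcal E$ is the zero set of the real analytic function $\|\psi(x)-\psi(x')\|_{\mathfrak h}^2+\|U(x-x')\|^2$. Such a zero set is a countable union of analytic submanifolds [17, Sec. 2].

From each submanifold, remove the critical points of the two coordinate projections to $\mathbb R^L$. By Sard's theorem the critical values are null, so $(X,X')$ avoids the removed points with probability one. It therefore suffices to prove that $x'-x\in\Gamma$ on any submanifold $\mathcal M\subseteq\mathcal E$ on which both projections are submersions.

Call $(x,x')\in\mathcal M$ *good* if the inclusion (4) holds at $x'$. Good points are dense in $\mathcal M$, because submersions are open maps. Fix a good point. Since the first projection is a submersion, there is a matrix $M$ such that $(v,M^\top v)$ is tangent to $\mathcal M$ there for every $v$. Differentiating $Ux=Ux'$ gives $MU^\top=U^\top$. Let $\lambda$ be the number given by Lemma 3.

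Suppose that, for a multi-index $\alpha$,
$$\partial^\alpha\psi(x)=\partial^\alpha\psi(x')\quad\text{throughout }\mathcal M.\tag{6}$$
Differentiating at our point gives $\nabla\partial^\alpha\psi(x)=M\nabla\partial^\alpha\psi(x')$. Each realization of $\partial^\alpha\psi$ is a function of $Hx$, so both gradients lie in the row space of $H$. The matrix $M$ is deterministic and $H$ has a density. Hence Lemma 3 gives, with probability one,
$$\nabla\partial^\alpha\psi(x)=M\nabla\partial^\alpha\psi(x')=\lambda\nabla\partial^\alpha\psi(x').\tag{7}$$

Identity (6) holds for $\alpha=0$. Then (7) yields $(M-\lambda I)J(x')=0$, and (4) yields $(M-\lambda I)U^\top=0$. Since $MU^\top=U^\top\ne0$, we have $\lambda=1$.

Thus, whenever (6) holds for $\alpha$, we have $\nabla\partial^\alpha\psi(x)=\nabla\partial^\alpha\psi(x')$ at every good point, and by continuity throughout $\mathcal M$. By induction, (6) holds for all $\alpha$. For $(x,x')\in\mathcal M$, the analytic maps $\psi(x+\cdot)$ and $\psi(x'+\cdot)$ therefore have the same Taylor series. They coincide on $\mathbb R^L$, so $x'-x\in\Gamma$. ∎

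**Remark 1.** For $k<L$, Assumption (A3) is the exact range of Proposition 2, except possibly when $2k=L+1$. To see this, let $k>r$ and $2k\ge L+2$. Split $\mathbb R^L$ orthogonally into $E_+$ and $E_-$, where $E_+$ has dimension $k-1$ and contains the rows of $U$. The row space of $H$ meets both nontrivially. Let each agent toss a coin and report it. On heads it sends all $a^\top y$ with $H^\top a\in E_+$. On tails it sends $|b^\top y|$, where $0\ne H^\top b\in E_-$. Then (4) holds and the group (5) is trivial. However, $\psi$ is invariant under a change of sign of the $E_-$ component of $x$.

### B. The converse and the exact tradeoff

**Theorem 1.** *Assume (A1)–(A3). Almost surely, the following holds. Let $\mathcal T_S$ be any sanitizations, defined for infinitely many $S$, with $u(\mathcal T_S)\to u_\infty>-\infty$. Then there are an admissible $\Gamma$ and a subsequence such that:*

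*(i) $u_\infty\le u(\Gamma)$.*

*(ii) $\mathbb E\,\mathrm{Var}(f(x)\mid z)\to0$ for every $\Gamma$-periodic $f$ with $\mathbb Ef(x)^2<\infty$. In particular, $\limsup p_j(\mathcal T_S)\le p_j(\Gamma)$ for every $j$.*

*If the $\mathcal T_S$ are linear, then $\Gamma$ can be taken to be a subspace.*

*Proof.* Fix a sequence $(H_i)$ that satisfies the hypothesis of Lemma 2(ii), and for which (3) holds with $\Gamma=\{0\}$. Pass to the subsequence given by Lemma 2. We have
$$S\,\mathrm{Tr}(U\tilde PU^\top)\to v_\infty:=(1-u_\infty)\,\mathrm{Tr}(UJ_*^{-1}U^\top)<\infty .$$

*Step 1: A pointwise information bound.* Put $\Phi_\delta(A)=\mathrm{Tr}\big(U(A+\delta I)^{-1}U^\top\big)$ and $\Phi=\lim_{\delta\downarrow0}\Phi_\delta$. The function $\Phi$ is decreasing in the semidefinite order. It equals $\mathrm{Tr}(UA^+U^\top)$ if $\mathrm{Range}(U^\top)\subseteq\mathrm{Range}(A)$, and is infinite otherwise.

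Give the fusion center the extra observation $\zeta=x+\tau\xi$, with independent $\xi\sim\mathcal N(0,I_L)$. The conditional prior given $\zeta$ satisfies (A1), with some Fisher information $J_0(\zeta)$. By (1),
$$S\,\mathrm{Tr}(U\tilde PU^\top)\ge\mathbb E\,\Phi\big(J_0(\zeta)/S+\mathbb E[\bar J_S(x)\mid\zeta]\big).$$
Replace $\Phi$ by the smaller, bounded and continuous $\Phi_\delta$, and let $S\to\infty$. This gives $v_\infty\ge\mathbb E\,\Phi_\delta(\mathbb E[J(x)\mid\zeta])$.

As $\tau\to0$, we have $\mathbb E[J(x)\mid\zeta]\to J(x)$ in mean square. Indeed, this holds for Lipschitz functions of $x$, and these are dense in $L^2$. Letting $\tau\to0$ and then $\delta\to0$, we obtain
$$v_\infty\ge\mathbb E\,\Phi(J(x)).\tag{8}$$
Since the prior density is positive, (4) holds. Define $\Gamma$ by (5).

*Step 2: Two draws from the posterior.* Draw $x'_S$ from the conditional law of $x$ given $z$, conditionally independently of $x$. Then $(x'_S,z)$ and $(x,z)$ have the same law. Along a further subsequence, $(x,x'_S)$ converges in law to a pair $(X,X')$ whose marginals both equal the prior. Since $\mathbb E\|U(x-x'_S)\|^2=2\,\mathrm{Tr}(U\tilde PU^\top)\to0$, we have $UX=UX'$.

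Fix $a,a'$ with $\Delta=\frac12\mathbb E|\psi(a)-\psi(a')|>0$. Choose events $A_i$ with $Q_{i,a}(A_i)-Q_{i,a'}(A_i)=\mathrm{TV}(Q_{i,a},Q_{i,a'})$, and put
$$t_S(v)=\frac1S\sum_iQ_{i,v}(A_i).$$
Then $t_S(a)-t_S(a')\to\Delta$. By data processing, $t_S$ has Lipschitz constant at most $S^{-1}\sum_i\|H_i\|$, which is bounded. So there are open sets $B\ni a$ and $B'\ni a'$ such that $t_S(v)-t_S(v')\ge\Delta/2$ on $B\times B'$ for large $S$.

The statistic $S^{-1}\sum_i\mathbf 1\{z_i\in A_i\}$ approximates both $t_S(x)$ and $t_S(x'_S)$ with mean-square error at most $1/S$. Hence $\mathbb P(x\in B,\,x'_S\in B')\to0$, and $(a,a')$ is outside the support of $(X,X')$. Thus $(X,X')\in\mathcal E$ with probability one, and Proposition 2 gives $X'-X\in\Gamma$.

*Step 3: Privacy.* For every square-integrable $f$,
$$2\,\mathbb E\,\mathrm{Var}(f(x)\mid z)=\mathbb E\big(f(x)-f(x'_S)\big)^2\to\mathbb E\big(f(X)-f(X')\big)^2 .$$
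For bounded continuous $f$ this is weak convergence. It extends to $L^2$ by approximation, because all the marginals equal the prior. The limit is zero when $f$ is $\Gamma$-periodic.

Now take $f(x)=\mathbb E[c^\top x\mid x+\Gamma]$, and estimate $c^\top x$ by $\mathbb E[f(x)\mid z]$. The triangle inequality gives $\limsup c^\top\tilde Pc\le c^\top C_\Gamma c$ for every $c$. This proves (ii).

*Step 4: Utility.* By separability and continuity, almost every realization of $\psi$ is $\Gamma$-periodic. Since $H$ is onto, $\ell_\nu$ is $H\Gamma$-periodic. If $\Gamma$ were not admissible, Lemma 1(i) would make $\ell_\nu$ constant, so that $J\equiv0$. This contradicts (4), so $\Gamma$ is admissible.

Let $\bar\nu(dy)=\nu(dy)/\varphi(y)$, so that $\ell_\nu(\theta)=\int\varphi(y-\theta)\,\bar\nu(dy)$. By uniqueness of Laplace transforms, $\bar\nu$ is invariant under $H\Gamma$. Write $w=y-\theta$. Substituting $y-H\gamma$ for $y$ in the inner integral gives
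$$\begin{aligned}\int s_H(w)\varphi(w)\,\bar\nu(dy)&=\int_\Gamma\!\int(w+H\gamma)\,\varphi(w+H\gamma)\frac{\varphi(w)}{q_H(w)}\,\bar\nu(dy)\,d\gamma\\&=\int w\,\varphi(w)\,\frac{\int_\Gamma\varphi(w-H\gamma)\,d\gamma}{q_H(w)}\,\bar\nu(dy)=\nabla\ell_\nu(\theta).\end{aligned}$$
The same computation with norms justifies Fubini's theorem. By the Cauchy-Schwarz inequality,
$$\frac{\nabla\ell_\nu(\theta)\nabla\ell_\nu(\theta)^\top}{\ell_\nu(\theta)}\preceq\int s_H(w)s_H(w)^\top\varphi(w)\,\bar\nu(dy).$$
The measure $\mathbb E[\bar\nu\mid H]$ is Lebesgue measure, so the right side has conditional mean $F_H$. Taking $\theta=Hx$ gives $J(x)\preceq J_\Gamma$ for every $x$. By (8), $v_\infty\ge\mathrm{Tr}(UJ_\Gamma^+U^\top)$, which is (i).

*Step 5: Linear sanitizations.* Here $\nu$ is Gaussian, so $\log\psi$ is a polynomial in $x$. A polynomial with period $\gamma$ is constant along $\mathbb R\gamma$. Hence $\Gamma$ is a subspace. ∎

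Part (ii) does not depend on the matrices $G_j$. An arbitrary mechanism asymptotically reveals the whole coset $x+\Gamma$, whereas folding reveals nothing beyond it.

**Theorem 2.** *Assume (A1)–(A3), and fix $\epsilon\in[0,1]^m$. Almost surely,*
$$\lim_{S\to\infty}u_S^*(\epsilon)=u^*(\epsilon):=\max\{u(\Gamma):\ \Gamma\text{ admissible},\ p_j(\Gamma)\ge\epsilon_j\text{ for all }j\}.\tag{9}$$
*The maximum is attained if the set is nonempty, and $u^*(\epsilon)=-\infty$ otherwise. If (P) is restricted to linear sanitizations, its value converges almost surely to $u^*_{\rm lin}(\epsilon)$, the same maximum over subspaces of $\mathrm{Null}(U)$ of dimension less than $k$.*

*Proof.* Let $\bar u$ be the supremum of the set in (9). If the set is nonempty, apply Proposition 1 to a sequence of feasible groups whose utilities approach $\bar u$. This gives $\liminf u_S^*\ge\bar u$.

If $\limsup u_S^*>-\infty$, choose feasible sanitizations whose utilities converge to it along a subsequence. Theorem 1 produces a feasible $\Gamma$ with $\limsup u^*_S\le u(\Gamma)\le\bar u$. This proves both convergence and attainment. The linear case is identical, because folding by a subspace is linear. ∎

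In particular, randomization gives no advantage in the limit. Within the class of [1], compression without added noise is asymptotically optimal.

## V. Arbitrarily Strong Privacy in Large Networks

We first bound the number of dimensions that can be hidden.

**Corollary 1.** *Assume (A1)–(A3). Almost surely, for every sequence of sanitizations with bounded utility loss, the $(k+1)$-th largest eigenvalue of $\tilde P$ tends to zero. For linear sanitizations, the $k$-th largest tends to zero.*

*Proof.* Every subsequence has a further subsequence to which Theorem 1 applies. If $c\perp\langle\Gamma\rangle$, then $c^\top x$ is $\Gamma$-periodic, so $c^\top\tilde Pc\to0$. The space of such $c$ has codimension at most $k$, and at most $k-1$ in the linear case. ∎

The next theorem is the large-network counterpart of the ASUP conditions in [1]. It also shows that both bounds are attained when $\mathrm{Null}(U)$ has enough dimensions. Let $G$ be the matrix obtained by stacking the $G_j$.

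**Theorem 3.** *Assume (A2) and (A3), and let $x\sim\mathcal N(0,P_0)$ with $P_0\succ0$.*

*(i) If $\epsilon\ne0$, then $u^*(\epsilon)<0$.*

*(ii) We have $u^*(\epsilon)>-\infty$ for all $\epsilon\in[0,1)^m$ if and only if*
$$UP_0G^\top=0\quad\text{and}\quad\mathrm{rank}(G)\le k.\tag{10}$$
*The same holds for $u^*_{\rm lin}$ with $k-1$ in place of $k$.*

*(iii) Suppose (10) holds, and replace $P_0$ by $\sigma^2P_0$. For every $\epsilon\in[0,1)^m$, we have $u^*(\epsilon)\to0$ as $\sigma\to\infty$, while $u^*_{\rm lin}(\epsilon)$ does not depend on $\sigma$.*

The proof uses the Fisher information of a standard Gaussian scalar $\xi$ folded with period $\beta$,
$$\eta(\beta)=\mathbb E\big(\mathbb E[\xi\mid\xi+\beta\mathbb Z]\big)^2 .$$
The folded density is proportional to $1+2\sum_{l\ge1}e^{-2\pi^2l^2/\beta^2}\cos(2\pi lw/\beta)$, so $\eta(\beta)\to0$ as $\beta\to0$.

*Proof.* (i) A feasible $\Gamma$ contains some $b\neq0$. Let $c^\top$ be a row of $U$, and let $a=J_*^{-1}c$. Then
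$$c^\top J_\Gamma^+c\ge2c^\top a-a^\top J_\Gamma a=c^\top J_*^{-1}c+\int\mathbb E\,\mathrm{Var}\big((Ha)^\top n\mid n+H\Gamma\big)\,d\mu .$$
The integrand is positive when $(Ha)^\top Hb\ne0$, which holds for almost every $H$. So $u(\Gamma)<0$, and the claim follows from attainment in (9).

(ii) For a subspace $E$, we have $C_E=P_0^{1/2}\Pi P_0^{1/2}$, where $\Pi$ is the orthogonal projection onto $P_0^{-1/2}E$. Thus $p_j(E)=1$ for all $j$ if and only if $\mathrm{Range}(P_0G^\top)\subseteq E$.

Also, $C_\Gamma\preceq C_{\langle\Gamma\rangle}$, and the subspaces of $\mathrm{Null}(U)$ of dimension at most $k$ form a compact set. If all thresholds below $1$ are feasible, one of these subspaces therefore has $p_j=1$ for all $j$. This gives (10). The same argument applies to the linear case with $k-1$, and there $\Gamma=\mathrm{Range}(P_0G^\top)$ proves sufficiency.

Now assume (10). Let the $d$ columns of $B$ be a basis of $\mathrm{Range}(P_0G^\top)$ with $B^\top P_0^{-1}B=I$. The lattice $\Gamma=\beta B\mathbb Z^d$ is admissible. In whitened coordinates it folds $d$ independent standard Gaussians, so $C_\Gamma=(1-\eta(\beta))BB^\top$. Hence $p_j(\Gamma)=1-\eta(\beta)$, which exceeds every $\epsilon_j$ for small $\beta$.

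(iii) Under the scaled prior, $\sigma\Gamma$ has the same privacy as the lattice $\Gamma$ above. For $H\in\mathcal O$, estimate $n$ by a shortest vector in $n+\sigma H\Gamma$. The error is at most $2\|n\|$, and it is zero when $\|n\|$ is less than half the minimum distance of $\sigma H\Gamma$. So the mean-square error tends to zero, and dominated convergence gives $J_{\sigma\Gamma}\to J_*$. For a subspace, neither $u$ nor $p_j$ depends on $\sigma$. ∎

## VI. An Explicit Tradeoff

Let the entries of $H$ be independent standard Gaussians, and let $x\sim\mathcal N(0,\sigma^2I)$. Suppose there is one private parameter $e^\top x$, where $e\in\mathrm{Null}(U)$ is a unit vector. Assume that either $k=1$ or $k\le r=L-1$.

The admissible groups are then $\{0\}$, the lattices $\beta\mathbb Ze'$ with $e'$ a unit vector in $\mathrm{Null}(U)$, and the line $\mathbb Re$ if $k\ge2$. For a lattice,
$$\mathrm{Tr}\,F_H=k-1+\eta(\beta\|He'\|),\qquad p(\Gamma)=\big(1-\eta(\beta/\sigma)\big)(e^\top e')^2 .$$
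The restriction of $H$ to $e'^\perp$ is independent of $He'$. Hence $J_\Gamma$ is block diagonal, and equals $\mathbb E\,\mathrm{Tr}\,F_H$ times the identity on $e'^\perp$. The utility does not depend on $e'$, so $e'=e$ is best.

Put $\eta(0)=0$ and $\eta(\infty)=1$, and let $\chi_k$ be the norm of a standard Gaussian vector in $\mathbb R^k$. Theorem 2 gives the optimum over all mechanisms:
$$u^*(\epsilon)=\max_{\beta\in[0,\infty]:\ \eta(\beta/\sigma)\le1-\epsilon}\left\{1-\frac{k}{k-1+\mathbb E\,\eta(\beta\chi_k)}\right\}.$$
It also gives $u^*_{\rm lin}(\epsilon)=-1/(k-1)$ for every $\epsilon>0$, with the convention $1/0=\infty$.

The shortest-vector estimate shows that $1-\eta(t)\le4\,\mathbb E[\xi^2\mathbf 1\{|\xi|\ge t/2\}]$. Hence $1-\mathbb E\,\eta(\beta\chi_k)=O(\beta^{-k})$. Taking $\beta$ proportional to $\sigma$ shows that any fixed $\epsilon<1$ costs a utility loss of only $O(\sigma^{-k})$.

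For $k=1$ and $0<\epsilon<1$, the advantage of folding grows polynomially in $S$. A linear sanitization has $\tilde P^{-1}=\sigma^{-2}I+\sum_iw_iH_i^\top H_i$ with $w_i\in[0,1]$. Privacy $\epsilon$ requires a unit vector $b$ with
$$\sum_iw_i(H_ib)^2\le\frac1{\epsilon\sigma^2}.$$
By the Vapnik-Chervonenkis inequality, almost surely only $O(S^{2/3})$ agents have $|H_ib|\le S^{-1/3}$, uniformly in $b$. Therefore $\sum_iw_i=O(S^{2/3})$. Since $\max_{i\le S}\|H_i\|^2=O(\log S)$ almost surely, we get $\mathrm{Tr}\,\tilde P^{-1}=O(S^{2/3}\log S)$. Every feasible linear sanitization thus has utility loss of order at least $S^{1/3}/\log S$, while folding has bounded loss.

## VII. Conclusion

Under (A1)–(A3), the large-network tradeoff over all decentralized mechanisms reduces to the choice of one closed subgroup of the parameter space. Subspaces give the best linear mechanisms. Lattices hide one more dimension, and for diffuse Gaussian priors they do so at vanishing utility loss.

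Our converse is asymptotic and gives no rate of convergence. We do not know whether (9) holds outside (A3). Remark 1 shows that symmetries other than translations then appear, so a different argument would be needed. Noise that is correlated across agents, shared randomness and interaction are also outside our results.

## Appendix A: Upper Bound in Proposition 1

We construct a one-step estimator in the manner of Le Cam [12].

*Separation.* Let $a_H(v)=\mathbb E\sqrt{q_H(n-Hv)/q_H(n)}$ be the Hellinger affinity between the folded laws of $n$ and $n+Hv$. Put $D(v)=1-\int a_H(v)\,d\mu$. We claim that, for some $c>0$,
$$D(v)\ge c\min\{1,\mathrm{dist}(v,\Gamma)^2\}.\tag{11}$$
The function $D$ is continuous and $\Gamma$-periodic. It is positive off $\Gamma$ by Lemma 1(ii). Each set $\{v:\mathrm{dist}(v,\langle\Gamma\rangle)\le R\}$ is compact modulo $\Gamma$. So it suffices to check two limits.

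First, let $v\to0$ in $V^\perp$ with $v/\|v\|\to e$. Since
$$1-a_H(v)=\tfrac12\mathbb E\Big(\sqrt{q_H(n-Hv)/q_H(n)}-1\Big)^2,$$
Fatou's lemma gives $\liminf D(v)/\|v\|^2\ge e^\top J_\Gamma e/8>0$.

Second, let $\mathrm{dist}(v,\langle\Gamma\rangle)\to\infty$. Since $H\Gamma$ is a proper closed subgroup, we can choose $\omega\ne0$ with $\omega^\top H\Gamma\subseteq2\pi\mathbb Z$, as a measurable function of the restriction of $H$ to $\langle\Gamma\rangle$. By (2) and the inequality $1-a_H\ge\mathrm{TV}^2/2$,
$$D(v)\ge\frac14\int e^{-\|\omega\|^2}\big(1-\cos(\omega^\top Hv)\big)\,d\mu .$$
Given that restriction, the functional $\omega^\top H$ on $\langle\Gamma\rangle^\perp$ has a conditional density. The cosine term therefore tends to zero, by the Riemann-Lebesgue lemma and dominated convergence. This proves (11).

*Coarse estimate.* Let $S_1=\lceil S^{3/4}\rceil$ and $\rho=S^{-1/3}$. Let $\tilde x$ maximize the likelihood of the first $S_1$ messages over the points of $S^{-5}\mathbb Z^L$ of norm at most $2S$. If the true parameter is such a point $x_0$, Markov's inequality for the square root of the likelihood ratio gives
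$$\mathbb P\big(\mathrm{dist}(\tilde x-x_0,\Gamma)>\rho/2\big)\le B_S:=\sum_v\prod_{i\le S_1}a_{H_i}(v).$$
The sum is over $v\in S^{-5}\mathbb Z^L$ with $\|v\|\le4S$ and $\mathrm{dist}(v,\Gamma)>\rho/2$. By (11), the mean of $B_S$ over the $H_i$ is at most $O(S^{6L})\exp(-cS^{1/12}/4)$. By the Borel-Cantelli lemma, almost surely $B_S\le S^{-4}$ for large $S$.

Replacing any $x$ with $\|x\|\le S$ by its nearest grid point changes the law of the data by $O(S^{-4})$ in total variation. Hence, uniformly for $\|x\|\le S$, with probability $1-O(S^{-4})$ we can write
$$x-\tilde x=\delta+\gamma,\qquad\|\delta\|\le\rho,\quad\gamma\in\Gamma.\tag{12}$$

*Refinement.* Fix a compact $\mathcal K\subset\mathcal O$ with $\mu(\mathcal K)>0$. Let $\mathcal I=\{S_1<i\le S:H_i\in\mathcal K\}$ and $A_S=\sum_{i\in\mathcal I}H_i^\top F_{H_i}H_i$. Almost surely,
$$A_S/S\to J_{\mathcal K}:=\int_{\mathcal K}H^\top F_HH\,d\mu .$$
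The matrix $A_S$ annihilates $V$, and $J_{\mathcal K}$ has null space $V\subseteq\mathrm{Null}(U)$. So $SA_S^+\to J_{\mathcal K}^+$, and $UA_S^+A_S=U$ for large $S$. Define
$$\hat x=\tilde x+A_S^+\sum_{i\in\mathcal I}H_i^\top s_{H_i}(y_i-H_i\tilde x).$$
This is a function of the messages, because $s_H$ is $H\Gamma$-periodic.

Write $w=w_1+w_2$ with $w_1\in H\langle\Gamma\rangle$ and $w_2\perp H\langle\Gamma\rangle$. Then $s_H(w)=s_H(w_1)+w_2$, and $H\langle\Gamma\rangle/H\Gamma$ is compact. Since $s_H(w)$ is smooth in $(H,w)$, its first two derivatives in $w$ are bounded uniformly over $w\in\mathbb R^k$ and $H\in\mathcal K$. Also, $\mathbb Es_H(n)=0$ and $\mathbb E\nabla s_H(n)=\mathbb E\,s_H(n)n^\top=F_H$. Therefore
$$\mathbb E\,s_H(n+H\delta)=F_HH\delta+O(\|\delta\|^2),\qquad\mathrm{Cov}\,s_H(n+H\delta)=F_H+O(\|\delta\|).$$

Condition on $x$ and $\tilde x$ satisfying (12). The terms of the sum are independent and equal $H_i^\top s_{H_i}(n_i+H_i\delta)$. Since $U\gamma=0$, the estimate $U\hat x$ has bias $O(\rho^2)=o(S^{-1/2})$ and covariance $S^{-1}(UJ_{\mathcal K}^+U^\top+o(1))$, uniformly.

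Finally, project $U\hat x$ onto the ball of radius $\|U\|S$. This does not increase the error when $\|x\|\le S$. Failure of (12) then contributes $O(S^{-2})$ to the mean-square error. So does the event $\|x\|>S$, because the fourth moment is finite. Thus
$$\limsup S\,\mathrm{Tr}(U\tilde PU^\top)\le\mathrm{Tr}(UJ_{\mathcal K}^+U^\top).$$
Letting $\mathcal K$ increase to $\mathcal O$ along a sequence completes the proof. ∎

## Appendix B: Proof of Lemma 2

(i) With probability one, $\nu$ has all exponential moments, so $\psi$ extends to an entire function on $\mathbb C^L$. On the complex ball of radius $R$, it is bounded by $e^{R^2\|H\|^2/2}\int e^{R\|H\|\|y\|}\nu(dy)$. By Jensen's inequality, the square of this bound has conditional mean at most $Ce^{CR^2\|H\|^2}$ given $H$, where $C$ depends only on $k$. The bound therefore lies in $\mathfrak h$ for every $R$. Cauchy's estimates show that the pathwise Taylor series converges in $\mathfrak h$ everywhere.

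(ii) Pick an agent uniformly at random, and let $H^S$ be its observation matrix. Apply its kernel to $y\sim\mathcal N(0,I)$, and let $\nu^S$ be the posterior of $y$. Then $(H^S,\nu^S)$ is a population mechanism, with likelihood $\psi_S$, say. Its information is $\bar J_S$, and the average total variation distance equals $\frac12\mathbb E|\psi_S(x)-\psi_S(x')|$.

Since $\mathbb E\nu^S$ is fixed, Markov's inequality and Prokhorov's theorem show that the laws of these pairs are tight. Pass to a convergent subsequence. By Skorokhod's representation, we may assume that $(H^S,\nu^S)\to(H,\nu)$ with probability one. Testing against bounded continuous functions shows that $H\sim\mu$ and $\mathbb E[\nu\mid H]=\mathcal N(0,I)$. Linear sanitizations have Gaussian posteriors, and the Gaussian measures, including degenerate ones, form a weakly closed set. This proves the last claim.

Fix $x$. The quantities $\psi_S(x)$ and $\nabla\psi_S(x)$ are integrals against $\nu^S$ of continuous functions of $(H^S,y)$. For bounded $H^S$, these functions are at most $Ce^{C\|y\|}$. With a compactly supported cutoff in $y$, the integrals converge. The tails of $Ce^{C\|y\|}$ are uniformly small in mean, because $\mathbb E\nu^S$ is Gaussian. So both quantities converge in probability. Since $\mathbb E\psi_S(x)=\mathbb E\psi(x)=1$, Scheffé's lemma gives $\psi_S(x)\to\psi(x)$ in $L^1$. This proves the statement about total variation.

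Let $g_S=\nabla\log\ell_{\nu^S}(H^Sx)$. It is the mean of $y-H^Sx$ under the exponential tilt of $\nu^S$. Jensen's inequality gives
$$\mathbb E[\psi_S(x)g_Sg_S^\top\mid H^S]\preceq I,\qquad\mathbb E[\psi_S(x)\|g_S\|^4\mid H^S]\le\mathbb E\|n\|^4 .$$
The first bound shows that $\bar J_S(x)\preceq S^{-1}\sum_iH_i^\top H_i$.

The integrand defining $\bar J_S(x)$ has norm at most $\psi_S(x)\|H^S\|^2\|g_S\|^2$. On the event $\{\|H^S\|\le R,\ \|g_S\|\le R^2\}$, this is at most $R^6\psi_S(x)$, which is uniformly integrable. Off that event, its expectation is at most
$$k\,\mathbb E\big[\|H^S\|^2\mathbf 1\{\|H^S\|>R\}\big]+R^{-2}\,\mathbb E\|n\|^4,$$
which is uniformly small for large $R$. The integrands are therefore uniformly integrable, and $\bar J_S(x)\to J(x)$. ∎

## Appendix C: Proof of Lemma 3

Suppose first that $k\le r$. Then $\mathrm{rank}(M-I)\le L-r\le L-k$, so almost every $W$ meets $\mathrm{Range}(M-I)$ only at $0$. If $w$ and $Mw$ lie in $W$, then $(M-I)w$ lies in this intersection. So $\lambda=1$ works.

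Now suppose that $2k\le L$. At most one real eigenvalue of $M$ has an eigenspace of dimension greater than $L-k$. Let $\lambda$ be that eigenvalue, or $1$ if there is none. For almost every $H$, the space $W$ has dimension $k$ and meets every other real eigenspace only at $0$. Also for almost every $H$, the dimension of $W+MW$, which is $\mathrm{rank}[H^\top,MH^\top]$, is maximal among $k$-dimensional subspaces.

Fix such a $W$, and write
$$M=\begin{bmatrix}A&B\\C&D\end{bmatrix}\quad\text{on }W\oplus W^\perp .$$
Let $w\ne0$ satisfy $w\in W$ and $Mw\in W$, so that $Cw=0$. Then $\mathrm{rank}(C)<k\le\dim W^\perp$, so there is a unit vector $f\in W^\perp$ with $f^\top C=0$.

For a linear map $Y:W\to W^\perp$, let $W_t$ be the graph of $tY$. Then
$$\dim(W_t+MW_t)-k=\mathrm{rank}\big(C+t(DY-YA)-t^2YBY\big).$$
By maximality, this rank never exceeds $\mathrm{rank}(C)$. In singular-vector coordinates for $C$, border its invertible part with the row $f$ and the column $w$. The resulting minor must vanish for all $t$. It is a nonzero multiple of $t\,f^\top(DY-YA)w$, plus $O(t^2)$. Hence $f^\top DYw=f^\top YAw$ for every $Y$.

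Taking $Y=fv^\top$ with arbitrary $v\in W$ gives $Aw=(f^\top Df)\,w$. Since $Cw=0$, the vector $w$ is an eigenvector of $M$ with a real eigenvalue. By the choice of $W$, that eigenvalue is $\lambda$. ∎
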